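# Weighted Semi-knockoffs: finite-sample conditional independence testing without oracle imputers

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence testing (CIT) separates informative features from features that are only correlated with them. The Semi-knockoffs of Reyero Lobo, Thirion and Neuvial do this with any pre-trained model, without a train-test split and without the model-X assumption. Their finite-sample guarantees, however, require two true conditional expectations for each feature. We remove both oracles. We first show that estimating them in the original algorithm can drive the false discovery rate (FDR) to one. We then introduce *Weighted Semi-knockoffs*, which give valid p-values and FDR control at every sample size, for arbitrary models and imputers trained on the tested data. They need only a class containing the conditional mean of each null feature and one moment bound, and neither requirement can be dropped. With least-squares imputers and $p=o(n)$, they attain the optimal detection threshold for Gaussian data, including its constant.

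## 1. Introduction

Many studies ask which of $p$ measured features are informative about a response. When features are correlated, the natural null hypothesis for a feature is that it is independent of the response given all the others (Candès et al., 2018). Machine learning (ML) models can find complex departures from this null. They also overfit, so they are usually evaluated on held-out data.

Reyero Lobo, Thirion and Neuvial (2026), henceforth RTN, avoid the split by imputing each feature twice, once without the response and once with it. Their main results (Theorems 3.3 and 3.4) give finite-sample type-I error and FDR control when the two imputers are the true conditional expectations. This assumption is very strong: selecting the features for which the two functions differ already makes no false discovery, without any data. For estimated imputers, RTN establish stability and conjecture that error control persists.

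We obtain finite-sample control with estimated imputers. Our contributions are the following:

- We show that the plug-in algorithm does not control the FDR, even for independent Gaussian features and ridge imputers (Theorem 3.1).
- We modify the method so that both guarantees hold with neither conditional expectation known (Theorems 4.3 and 4.4). The model and imputers may overfit arbitrarily. The residuals may be heteroskedastic, asymmetric and heavy-tailed, and the dependence between features is unrestricted.
- We prove a power guarantee for general learners (Theorem 5.1). For Gaussian data with $p=o(n)$, its threshold cannot be improved, even by a method that knows the distribution of the features (Theorem 5.3).

**Notation:** We observe $n$ i.i.d. copies of $(X,y)\in\mathbb R^p\times\mathbb R$. The null set $\mathcal H_0$ consists of the $j$ such that $X^j$ and $y$ are independent given $X^{-j}$. We write
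$$\nu_j=\mathbb E[X^j\mid X^{-j}],\qquad \rho_j=\mathbb E[X^j\mid X^{-j},y],$$
so that $\rho_j=\nu_j$ for $j\in\mathcal H_0$. When $j$ is fixed we drop it. Then $x\in\mathbb R^n$ is the $j$-th column, and $\mathcal Z$ collects the other columns and the responses. A function of $(X^{-j},y)$ is identified with its vector of values on the sample. Given $\mathcal Z$, the coordinates of $\varepsilon=x-\rho$ are independent and centered. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and all maps are assumed measurable. Proofs are in Appendix B.

## 2. Related work

### 2.1. Semi-knockoffs

Given imputers $\hat\nu,\hat\rho$ and independent uniform permutations $\pi_1,\pi_2$, drawn afresh for each feature, RTN form
$$\tilde x_1=\hat\nu+\pi_1(x-\hat\nu),\qquad \tilde x_2=\hat\rho+\pi_2(x-\hat\rho).$$
Their statistic $W^j$ is the mean loss of a model $\hat m$ with column $j$ replaced by $\tilde x_1$, minus the same quantity for $\tilde x_2$. They select $S_{\rm SKO}=\{j:W^j\ge T_q\}$, where
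$$T_q=\min\Big\{t\in\{|W^j|\}_j\setminus\{0\}:\ \frac{1+\#\{j:W^j\le -t\}}{\#\{j:W^j\ge t\}\vee1}\le q\Big\}\tag{1}$$
is the threshold of Barber and Candès (2015), with $\min\emptyset=\infty$.

### 2.2. Model-X methods and their relaxations

Knockoffs and randomization tests (Candès et al., 2018) use the full conditional law of each feature. Barber et al. (2020) bound the effect of errors in this law, and Huang and Janson (2020) need it only up to a parametric model. Guarantees based on its first two moments are asymptotic (Katsevich and Ramdas, 2022; Fan et al., 2025). Betting tests (Shaer et al., 2023; Reyero-Lobo, Meziu et al., 2026) accommodate ML models within the model-X framework, but fit each bet on earlier observations only.

### 2.3. Finite-sample regression tests

A linear regression coefficient specified in advance can be tested in finite samples under bounded outcomes (Gossner and Schlag, 2013), exchangeable errors (Wen et al., 2022) or moment bounds (Derumigny et al., 2025). These assumptions are the closest to ours. Our test differs in that an arbitrary algorithm learns the tested direction from the same data.

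### 2.4. Randomized inference

Data fission (Rasines and Young, 2023; Leiner et al., 2021) replaces splitting by added noise. Its exact versions need a parametric noise model. Correcting a randomized choice by a density ratio is the principle behind single-draw PAC-Bayes bounds (Blanchard and Fleuret, 2007; Catoni, 2007) and stability-based inference (Zrnic and Jordan, 2023). Refitting a learner on perturbed fitted values appears, for risk estimation, in Wainwright (2025). We apply the last two ideas to the pair of Semi-knockoff populations.

## 3. Plug-in Semi-knockoffs

### 3.1. Failure of FDR control

Under the null, RTN bound the gap between the two ridge imputers by $O_P(n^{-1/2})$. Summed over $n$ observations, however, this gap is as large as the noise from the permutations. It is also aligned with the overfitting of $\hat m$.

**Theorem 3.1 (Plug-in failure).** *Let $(X,y)\sim N(0,I_{p+1})$, so that every feature is null. Run Semi-knockoffs with squared loss, the least-squares linear model $\hat m$, and ridge imputers with fixed penalty $\lambda\ge0$, all fitted on the tested data (Algorithm 4 of RTN). For every $q\in(0,1)$,*
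$$\lim_{p\to\infty}\liminf_{n\to\infty}\mathrm{FDR}(S_{\rm SKO})=1 .$$

Thus the control conjectured by RTN fails. The theorem concerns the averaged statistic $W^j$, and leaves aside their observation-wise sign conjecture.

### 3.2. What must be assumed

We replace the oracles by the following condition, which concerns null features only.

**Assumption 3.2 (Mean class and moment).** There are known classes $\mathcal N_j$ of functions of $X^{-j}$, and known constants $r\ge2$ and $K>0$, such that for every $j\in\mathcal H_0$:

1. $\nu_j\in\mathcal N_j$;
2. $\mathbb E|X^j-\nu_j|^r\le K^r$.

The class may be a single function, all linear functions, an $\ell_1$-ball or a smoothness class. The moment bound is marginal and may be loose. It holds whenever $\mathbb E|X^j|^r\le(K/2)^r$.

Both parts are needed. This follows by combining the arguments of Bahadur and Savage (1956) and Shah and Peters (2020).

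**Proposition 3.3 (Necessity).** *Suppose that a test has level $\alpha$ either (a) over all null laws for which $\nu_j$ equals a given function $\nu^0$, or (b) over all null laws satisfying the moment bound. Then its power is at most $\alpha$ against every law under which $X^{-j}$ has no atoms.*

## 4. Weighted Semi-knockoffs

### 4.1. Algorithm

We draw the two populations with Gaussian noise, so that their contrast has a known density given the data. With oracle imputers, this contrast would be pure noise under the null. With fitted imputers it is not, but a likelihood ratio corrects the discrepancy exactly. A second regression then turns the contrast into a direction along which we test.

We first define the evidence along a direction $u\in\mathbb R^n$. Fix a cap $L\ge1$ and put $b=K(nL)^{1/r}$. Let
$$\hat e=Rx-x_0,$$
where the matrix $R$ and the vector $x_0$ depend only on $\mathcal Z$, and $R_{ii}=1$ for all $i$. Leave-one-out residuals of least squares, or of ridge regression with a fixed penalty, have this form. Define
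$$C(u)=\inf_{f\in\mathcal N}\langle u,x-f\rangle,\qquad \widehat V(u)=\sum_i u_i^2\hat e_i^2,\qquad \gamma(u)=b\,\|\mathrm{diag}(u)R\|,$$
and
$$B(u)=\exp\Big(C(u)-\frac{\widehat V(u)}{2-14\gamma(u)}\Big)\quad\text{if }\gamma(u)<\tfrac17,\qquad B(u)=0\quad\text{otherwise}.\tag{2}$$

If $\mathcal N$ is a linear space and $u$ is orthogonal to it, then $C(u)=\langle u,x\rangle$. With least-squares residuals, $\widehat V$ is the jackknife-type variance estimate of MacKinnon and White (1985).

> **Algorithm 1: Weighted Semi-knockoffs for feature $j$**
>
> 1. **(Imputation)** Fit $\hat\nu$ and $\hat\rho$, and choose $\tau>0$, in any way from the full data and the model $\hat m$.
> 2. **(Sampling)** Draw $\tilde x_1=\hat\nu+\tau G_1$ and $\tilde x_2=\hat\rho+\tau G_2$, with fresh independent $G_1,G_2\sim N(0,I_n)$.
> 3. **(Weight)** Set
> $$\zeta=\frac{\tilde x_2-\tilde x_1}{\sqrt2\,\tau},\qquad a=\frac{\hat\rho-\hat\nu}{\sqrt2\,\tau},\qquad \Lambda=e^{-\langle a,\zeta\rangle+\|a\|^2/2}.$$
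> 4. **(Refit)** Compute a unit vector $h=g(\zeta,\mathcal Z)$. For example, regress $\zeta$ on $(X^{-j},y)$, project the fitted values orthogonally to $\mathcal N$ if it is linear, and normalize.
> 5. **Return**
> $$E_j=\frac14\min\Big\{L,\ \Lambda\sum_{k\ge1}\frac{B(kh/K)}{k(k+1)}\Big\},\qquad P_j=\min\{1,1/E_j\}.$$

The learner $g$ is arbitrary, but it may see the column $x$ only through $\zeta$. If it is randomized, we condition on its independent seed. Since $\gamma(u)\ge b\|u\|_\infty$, the sum has fewer than $\sqrt n$ nonzero terms.

Every step uses all $n$ observations, and $\hat m$ is never refitted. One way to use $\hat m$ in Step 1 is to define $\hat\rho_i$ as an average of candidate values for $X_i^j$, weighted by the exponential of minus the loss of $\hat m$.

### 4.2. Exchange identity and concentration

Write $\zeta=a+G$, where $G=(G_2-G_1)/\sqrt2$. Let $\mathcal D$ contain the data and everything computed in Step 1, and let $\phi$ be the $N(0,I_n)$ density.

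**Lemma 4.1 (Exchange).** *For every nonnegative function $F(z)$, which may also depend on $\mathcal D$,*
$$\mathbb E[\Lambda F(\zeta)\mid\mathcal D]=\int F(z)\phi(z)\,dz .$$

After weighting, $h$ therefore behaves as if it had been learned from pure noise. The in-sample fit acts as an importance-sampling proposal, which affects power but not validity. It remains to control (2) for a fixed direction.

**Lemma 4.2 (Leave-one-out Bernstein inequality).** *Under Assumption 3.2, for $j\in\mathcal H_0$, there is an event $\Omega$ determined by the data, with $\mathbb P(\Omega^c)\le2/L$, such that*
$$\mathbb E[B(u)\mathbf 1_\Omega]\le e^{1/7}\quad\text{for every }\mathcal Z\text{-measurable }u.$$

The lemma requires no accuracy of the residuals $\hat e$ and no condition on the dimension. The event $\Omega$ is the same for all $u$, which allows the cap to be applied after weighting.

### 4.3. Type-I error control

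**Theorem 4.3 (Type-I error).** *Under Assumption 3.2, for all $n$ and $p$, all choices of $\hat m,\hat\nu,\hat\rho,\tau,g$, and every $j\in\mathcal H_0$,*
$$\mathbb E[E_j]\le1\qquad\text{and}\qquad \mathbb P(P_j\le\alpha)\le\alpha\quad\text{for all }\alpha\in(0,1).$$

For a single test at level $\alpha$, one takes $L=4/\alpha$.

### 4.4. FDR control

We combine the $E_j$ by the e-BH procedure of Wang and Ramdas (2022), optionally followed by the knockoff threshold.

> **Algorithm 2: Selection at level $q=q_1+q_2$, with $q_1>0$ and $q_2\ge0$**
>
> 1. Run Algorithm 1 for every $j$, with $L=4p/q_1$.
> 2. Let $\hat k$ be the largest $k\ge1$ such that at least $k$ features have $E_j\ge p/(q_1k)$. Let $A=\{j:E_j\ge p/(q_1\hat k)\}$, or $A=\emptyset$ if there is no such $k$.
> 3. For $j\notin A$, replace $\hat\rho_j$ by $\hat\nu_j$. Compute $S_{\rm SKO}$ as in Section 2.1 at level $q_2$, with fresh permutations.
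> 4. **Return** $\widehat S=A\cup S_{\rm SKO}$.

**Theorem 4.4 (FDR control).** *Under Assumption 3.2, for all $n$ and $p$ and for any model, loss, imputers and learner $g$,*
$$\mathrm{FDR}(\widehat S)\le q .$$

The set $A$ is a data-driven substitute for the oracle set $\{j:\rho_j\ne\nu_j\}$. With that set and the true imputers, Step 3 is the oracle procedure of RTN, and inequality (6) in our proof reduces to their Theorem 3.4. Our power results concern $A$ alone, so one may take $q_2=0$, which skips Step 3.

*Remark 4.5.* Suppose that, for a null feature, $X^j-\nu_j$ is sub-Gaussian given $X^{-j}$ with known variance proxy $K^2$. This holds, for example, if $|X^j|\le K$. One can then use $B(u)=\exp(C(u)-K^2\|u\|^2/2)$ and omit both the cap and the factor $1/4$. Indeed $\mathbb E B(u)\le1$, so Lemma 4.1 gives $\mathbb E E_j\le1$ and both theorems follow. This version avoids the restriction $\gamma<1/7$, whereas (2) adapts to the unknown variances.

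## 5. Power

In this section $n\to\infty$ with $r,K,q_1$ fixed, and the law of the data may change with $n$. Let $\mathcal S$ be a set of $s\ge1$ features with $p/s\to\infty$, and assume that $\mathbb E|X^j-\rho_j|^r\le K^r$ for $j\in\mathcal S$. Stochastic orders are required to hold along every sequence $j=j_n\in\mathcal S$. Fix $\eta\in(0,2)$ and deterministic numbers
$$D_j\ge(2+\eta)\log(p/s).$$

### 5.1. General learners

The signal and the noise level along the learned direction are
$$M_j=\inf_{f\in\mathcal N_j}\langle h,\rho-f\rangle,\qquad v_j=\sum_i h_i^2\,\mathbb E[\hat e_i^2\mid\mathcal Z].$$

**Theorem 5.1 (Power).** *Suppose that, for $j\in\mathcal S$:*

1. $M_j\ge(1-o_P(1))\sqrt{D_jv_j}$;
2. $\|a\|^2=o_P(D_j)$;
3. $1/v_j=O_P(1)$, $v_j=o_P(D_j)$ *and* $\gamma(h)\sqrt{D_j}=o_P(1)$.

*Then $|A\cap\mathcal S|/s\to1$ in probability.*

The first condition is the signal-to-noise requirement, and it does not involve the moment bound $K$. The second is enforced by the choice of $\tau$. The third mainly prevents $h$ from concentrating on a few observations.

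### 5.2. Least-squares imputers

We now verify these conditions for least squares over a general, possibly nonconvex, class of alternatives.

Suppose that the values of $\mathcal N$ on the sample form an affine space $\nu^0+\mathcal V$. Let $Q$ be the projection onto $\mathcal V^\perp$, and use $\hat e_i=(Q(x-\nu^0))_i/Q_{ii}$. If some $Q_{ii}=0$, use $\hat e=x$ instead. The detectable signal is $\mu=Q(\rho-\nu^0)$.

Let $\mathcal U\subset\mathcal V^\perp$ be a compact set of unit vectors that depends only on $\mathcal Z$. Fit $\hat\nu$ by least squares over $\mathcal N$, and $\hat\rho$ by least squares over $\mathcal N+\{tu:t\ge0,\ u\in\mathcal U\}$. Whenever $\hat\rho\ne\hat\nu$, choose $\tau$ so that $\|a\|^2$ equals a budget $\beta$. Finally, let $h$ maximize $\langle u,\zeta\rangle$ over $\mathcal U$.

**Corollary 5.2 (Least squares).** *Fix $\kappa\in(0,1]$ and $0<\underline\sigma\le\bar\sigma$. Suppose that, for $j\in\mathcal S$:*

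1. *$\underline\sigma^2\le\mathrm{Var}(X^j\mid X^{-j},y)\le\sigma_j^2\le\bar\sigma^2$ and $\min_iQ_{ii}\ge\kappa-o_P(1)$;*
2. *$\mu/\|\mu\|\in\mathcal U$ and $\kappa\|\mu\|^2/\sigma_j^2\ge(1-o_P(1))D_j$;*
3. *$\|\mu\|_\infty^2=o_P(D_j)$ and $b\sqrt{D_j}\,\sup_{u\in\mathcal U}\|u\|_\infty=o_P(1)$;*
4. *$\sup_{u\in\mathcal U}(|\langle u,\varepsilon\rangle|+|\langle u,G\rangle|)=o_P(\sqrt\beta)$ and $\beta=o(D_j)$.*

*Then $|A\cap\mathcal S|/s\to1$ in probability.*

For example, $\mathcal U$ may lie in the span of $d$ projected nonlinear functions of $(X^{-j},y)$. The supremum in the last condition is then $O_P(\sqrt d)$. A suitable budget exists as soon as $d=o(D_j)$, and learning the direction costs nothing to first order. The case $\mathcal V=\{0\}$, where $\nu_j$ is known, also allows $p\gg n$.

### 5.3. Optimality

**Theorem 5.3 (Sharp threshold).**

*(a) Let $(X,y)$ be a nondegenerate centered Gaussian vector with unknown covariance, with $\mathrm{Var}(X^j)\le1$ and $\mathrm{Var}(X^j\mid X^{-j},y)\ge\underline\sigma^2$ for all $j$. Let $\varrho_j$ be the partial correlation of $X^j$ and $y$ given $X^{-j}$, and suppose that $1-p/n\to\kappa\in(0,1]$. Use the procedure of Section 5.2 with $\mathcal N_j$ the linear functions, $\mathcal U=\{\pm Qy/\|Qy\|\}$, $r=5$, $K=2$, and $\beta\to\infty$ with $\beta=o(\log(p/s))$. If*
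$$\kappa^2\,n\varrho_j^2\ge(2+\eta)\log(p/s)\quad\text{for all }j\in\mathcal S,$$
*then $|A\cap\mathcal S|/s\to1$ in probability.*

*(b) Let $X\sim N(0,I_p)$ and $y\mid X\sim N(\theta\sum_{j\in\mathcal S}X^j,1)$, with $n\theta^2=(2-\eta)\log(p/s)$. Let $\widehat S$ be any procedure with FDR at most $q$ for every $\mathcal S$ of size $s$. Then the average of $\mathbb E|\widehat S\cap\mathcal S|/s$ over these sets is at most $q+o(1)$.*

In (b), $\varrho_j^2=\theta^2/(1+\theta^2)$ for $j\in\mathcal S$, so the two thresholds match when $p=o(n)$. Part (b) is a regression version of a known phenomenon in sequence models (Arias-Castro and Chen, 2017). The new point is that this threshold is reached by a procedure that is valid in finite samples throughout Assumption 3.2.

Part (a) also covers $p/n\to c\in(1/2,1)$. In that regime, any train-test split leaves a part on which all linear residuals vanish.

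## 6. Discussion

The finite-sample guarantees of Semi-knockoffs do not require oracle imputers. Closeness of the two fitted imputers is not enough, but their discrepancy is observed and can be corrected exactly. The resulting method remains model-agnostic, uses no split, and needs no model-X assumption.

Some limitations remain. The method needs a mean class and a moment bound, although Proposition 3.3 shows that neither can simply be removed. The constants in (2) are conservative: with a few hundred observations the condition $\gamma<1/7$ will typically fail, and Remark 4.5 is then the relevant version. We prove optimality only for $p=o(n)$, and we report no experiments. Like the oracle method, ours targets effects on the conditional mean of a feature.

## Appendix A. Mathematical tools

**Theorem A.1 (Bernstein's inequality).** *Let $U$ be a sum of independent centered variables, each bounded by $c$ in absolute value. Then $\log\mathbb Ee^{\theta U}\le\theta^2\mathrm{Var}(U)/(2-2c\theta/3)$ for $0<\theta<3/c$.*

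**Theorem A.2 (Maurey, 1991, Theorem 3, rescaled).** *Let $\xi\in[-b,b]^n$ have independent coordinates, let $f:\mathbb R^n\to\mathbb R$ be convex, and set $f^\square(z)=\inf_{z'}\{f(z')+\|z-z'\|^2/(16b^2)\}$. Then $\mathbb Ee^{f^\square(\xi)}\,\mathbb Ee^{-f(\xi)}\le1$.*

**Theorem A.3 (Barber and Candès, 2015).** *Let $W^1,\dots,W^p$ be independent, with $W^j$ symmetric about zero for $j\in J$. The set $S$ selected by (1) satisfies $\mathbb E[|S\cap J|/(|S|\vee1)]\le q$.*

We use the first two results in the following form.

**Lemma A.4.** *Let $\xi\in[-b,b]^n$ have independent coordinates. Let $H$ be an $n\times n$ matrix with diagonal $u$, and let $d\in\mathbb R^n$. Put*
$$\gamma=b\|H\|,\qquad N=\|H\xi+d\|^2,\qquad \varsigma^2=\sum_iu_i^2\mathrm{Var}(\xi_i).$$
*Then $\varsigma^2\le\mathbb EN$, and for $\theta>0$,*
$$\log\mathbb Ee^{\pm\theta\langle u,\xi-\mathbb E\xi\rangle}\le\frac{\theta^2\varsigma^2}{2-4\theta\gamma/3}\qquad\text{if }\theta\gamma<3/2,\tag{3}$$
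$$\log\mathbb Ee^{-\theta N}\le-\frac{\theta\,\mathbb EN}{1+16\theta\gamma^2},\qquad \log\mathbb E\exp\Big(\frac{\theta N}{1+16\theta\gamma^2}\Big)\le\theta\,\mathbb EN.\tag{4}$$

*Proof.* By independence,
$$\mathbb EN=\|H\mathbb E\xi+d\|^2+\sum_{i,k}H_{ik}^2\mathrm{Var}(\xi_k)\ge\varsigma^2.\tag{5}$$
Since $|u_i|\le\|H\|$, we have $|u_i(\xi_i-\mathbb E\xi_i)|\le2\gamma$, and Theorem A.1 gives (3).

For (4), let $f(z)=\theta\|Hz+d\|^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|Hz+d\|^2\le\Big(\|Hz'+d\|+\frac\gamma b\|z-z'\|\Big)^2\le\Big(\frac1\theta+16\gamma^2\Big)\Big(f(z')+\frac{\|z-z'\|^2}{16b^2}\Big).$$
Hence $f^\square\ge f/(1+16\theta\gamma^2)$. Insert this in Theorem A.2. Jensen's inequality applied to the first factor gives the first bound in (4), and applied to the second factor gives the second. ∎

## Appendix B. Proofs

### B.1. Plug-in failure: Theorem 3.1

Fix $p$ and let $n\to\infty$. Write $x^k$ for the columns of the design and $y$ for the response vector. Two distinct vectors among these have inner product $O_P(\sqrt n)$. The same holds for any two of them, equal or not, once one is permuted uniformly and independently. In each case the second moment is $O(n)$.

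For feature $j$, put
$$Z_j=\frac{\langle y,x^j\rangle}{\sqrt n},\qquad Z_{j,\ell}=\frac{\langle y,\pi_\ell x^j\rangle}{\sqrt n}\quad(\ell=1,2),\qquad c=\frac1{1+\lambda}.$$
The ridge coefficients of $x^j$ on a design $\chi$ are $(\chi^\top\chi/n+\lambda I)^{-1}\chi^\top x^j/n$, and $\chi^\top\chi/n\to I$. All imputer coefficients are therefore $O_P(n^{-1/2})$, and the coefficient of $y$ in $\hat\rho$ is $(cZ_j+o_P(1))/\sqrt n$. Likewise, the coefficients of $\hat m$ are $\hat\theta_k=(Z_k+o_P(1))/\sqrt n$.

Let $y'=y-\sum_{k\ne j}\hat\theta_kx^k$. Expanding the squared losses gives
$$nW^j=2\hat\theta_j\langle y',\tilde x_2-\tilde x_1\rangle+\hat\theta_j^2\big(\|\tilde x_1\|^2-\|\tilde x_2\|^2\big).$$
Since $\|\hat\nu\|+\|\hat\rho\|=O_P(1)$, we have $\|\tilde x_\ell-\pi_\ell x^j\|=O_P(1)$. Thus the last term is $O_P(n^{-1/2})$, and $\langle y-y',\tilde x_\ell\rangle=O_P(1)$.

The quantities $\langle y,\hat\nu\rangle$, $\langle y,\pi_1\hat\nu\rangle$ and $\langle y,\pi_2\hat\rho\rangle$ are also $O_P(1)$, whereas $\langle y,\hat\rho\rangle=\sqrt n\,(cZ_j+o_P(1))$. Hence
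$$nW^j/2=Z_j(cZ_j+Z_{j,2}-Z_{j,1})+o_P(1).$$

Given $y$ and the permutations, the triples $(Z_j,Z_{j,1},Z_{j,2})$ are independent over $j$ and centered Gaussian. Each covariance is the Gram matrix of $(y,\pi_1^{-1}y,\pi_2^{-1}y)/\sqrt n$, which tends to $I_3$ in probability. So $(nW^j/2)_{j\le p}$ converges in law to a vector of i.i.d. variables $\Xi_j$. Diagonalizing the quadratic form gives
$$\Xi_j\overset d=\lambda_+U^2-\lambda_-U'^2,\qquad \lambda_\pm=\tfrac12\big(\sqrt{c^2+2}\pm c\big),$$
where $U,U'$ are independent standard normal variables.

Now let $p\to\infty$ and set $t=(\lambda_++\lambda_-)\log p$. Because $\lambda_+>\lambda_-$,
$$p\,\mathbb P(\Xi_1\le-t)\le p\,e^{-t/(2\lambda_-)}\to0,$$
$$p\,\mathbb P(\Xi_1>t)\ge p\,\mathbb P(|U'|\le1)\,\mathbb P(\lambda_+U^2>t+\lambda_-)\to\infty .$$
With probability tending to one, all $\Xi_j$ therefore exceed $-t$, and at least $1/q$ of them exceed $t$. These conditions define an open set on which (1) makes a selection. Every selection is false, so the portmanteau theorem concludes the proof. ∎

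### B.2. Necessity: Proposition 3.3

Let $P$ be the alternative, and let $P_N$ be the empirical law of $N$ independent draws from $P$. Their values of $X^{-j}$ are almost surely distinct. Under $P_N$, both $X^j$ and $y$ are thus functions of $X^{-j}$, so $j$ is null and its residual is zero.

A sample of size $n$ from $P_N$ uses distinct indices with probability at least $1-n^2/N$. Given this event, and averaging over $P_N$, it is an i.i.d. sample from $P$. In case (b), the power is therefore at most $\alpha+n^2/N$.

In case (a), modify $P_N$ as follows: independently with probability $\delta$, replace $X^j$ by $\nu^0-(1-\delta)(X^j-\nu^0)/\delta$. The feature remains null, and its conditional mean becomes $\nu^0$. The power is then at most $\alpha+n^2/N+n\delta$. Let $N\to\infty$ and $\delta\to0$. ∎

### B.3. Exchange and concentration: Lemmas 4.1 and 4.2

Given $\mathcal D$, the vector $\zeta$ has density $\phi(z-a)$, and $\Lambda=\phi(\zeta)/\phi(\zeta-a)$. This proves Lemma 4.1.

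For Lemma 4.2, let $\bar\varepsilon_i=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le b\}$, and let $\Omega=\Omega_1\cap\Omega_2$, where
$$\Omega_1=\{\varepsilon=\bar\varepsilon\},\qquad \Omega_2=\{\|\mathbb E[\bar\varepsilon\mid\mathcal Z]\|_1\le b\}.$$
A union bound gives $\mathbb P(\Omega_1^c)\le nK^r/b^r=1/L$. Since $\varepsilon$ is conditionally centered,
$$\mathbb E\|\mathbb E[\bar\varepsilon\mid\mathcal Z]\|_1\le n\,\mathbb E\big[|\varepsilon_1|\mathbf 1\{|\varepsilon_1|>b\}\big]\le nK^rb^{1-r}=b/L.$$
Hence $\mathbb P(\Omega_2^c)\le1/L$ by Markov's inequality.

Condition on $\mathcal Z$, which determines $u$ and $\Omega_2$. We may assume that $\Omega_2$ holds and that $0<\gamma=\gamma(u)<1/7$, since otherwise $B(u)\mathbf 1_\Omega\le1$. Apply Lemma A.4 with
$$\xi=\bar\varepsilon,\qquad H=\mathrm{diag}(u)R,\qquad d=\mathrm{diag}(u)(R\rho-x_0).$$
The diagonal of $H$ is $u$ because $R_{ii}=1$, and $\widehat V(u)=N$ on $\Omega_1$. Moreover $|\langle u,\mathbb E\xi\rangle|\le b\|u\|_\infty\le\gamma$. Since $\rho=\nu\in\mathcal N$, on $\Omega_1$ we have
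$$C(u)\le\langle u,\varepsilon\rangle\le\langle u,\xi-\mathbb E\xi\rangle+\gamma .$$

We now use Hölder's inequality with exponents $1/(1-3\gamma)$ and $1/(3\gamma)$. Bound the first factor by (3) with $\theta=1/(1-3\gamma)$. Bound the second by the first inequality in (4) with $\theta=1/(3\gamma(2-14\gamma))$, and use $\mathbb EN\ge\varsigma^2$. This gives
$$\log\mathbb E\exp\Big(\langle u,\xi-\mathbb E\xi\rangle-\frac N{2-14\gamma}\Big)\le\frac{\varsigma^2}{2-22\gamma/3}-\frac{\varsigma^2}{2-26\gamma/3}\le0 .$$
Therefore $\mathbb E[B(u)\mathbf 1_\Omega\mid\mathcal Z]\le e^\gamma\le e^{1/7}$. ∎

### B.4. Type-I error control: Theorem 4.3

For fixed $z\in\mathbb R^n$, the direction $g(z,\mathcal Z)$ is $\mathcal Z$-measurable. The weights $1/(k(k+1))$ sum to one, so by Lemma 4.2,
$$F(z)=\mathbf 1_\Omega\sum_{k\ge1}\frac{B(k\,g(z,\mathcal Z)/K)}{k(k+1)}$$
has expectation at most $e^{1/7}$. Lemma 4.1 and Tonelli's theorem give $\mathbb E[\Lambda F(\zeta)]\le e^{1/7}$.

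Since $4E_j\le\Lambda F(\zeta)+L\mathbf 1_{\Omega^c}$, we obtain $4\,\mathbb EE_j\le e^{1/7}+2<4$. Markov's inequality gives the statement about $P_j$. ∎

### B.5. FDR control: Theorem 4.4

If $j\in A$, then $E_j\ge p/(q_1\hat k)$ and $|A|\ge\hat k$. As in Wang and Ramdas (2022), it follows that
$$\mathbb E\frac{|A\cap\mathcal H_0|}{|A|\vee1}\le\frac{q_1}p\sum_{j\in\mathcal H_0}\mathbb EE_j\le q_1 .$$

Next, condition on everything except the permutations of Step 3. The $W^j$ are then independent. For $j\notin A$ the two imputers coincide, so exchanging $\pi_1$ and $\pi_2$ changes the sign of $W^j$. This is the symmetry argument of RTN. Theorem A.3 with $J=A^c$ yields
$$\mathbb E\frac{|S_{\rm SKO}\setminus A|}{|S_{\rm SKO}|\vee1}\le q_2 .\tag{6}$$

Finally, $\widehat S\cap\mathcal H_0\subseteq(A\cap\mathcal H_0)\cup(S_{\rm SKO}\setminus A)$, and $\widehat S$ contains both $A$ and $S_{\rm SKO}$. Adding the two bounds proves the theorem. ∎

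### B.6. Power: Theorem 5.1

Fix a sequence $j\in\mathcal S$ and drop the index. Put $k=\lceil K\sqrt{D/v}\rceil$ (or $k=1$ if $v=0$), $t=k/K$ and $u=th$. Then $u$ is a function of $(\zeta,\mathcal Z)$. Since $D\to\infty$, the third condition gives
$$t^2v=D+o_P(D),\qquad \log k=o_P(D),\qquad \gamma:=\gamma(u)=o_P(1).$$
By the second condition, $\log(1/\Lambda)=\|a\|^2/2+\langle a,G\rangle=o_P(D)$.

The bound $\mathbb P(\Omega^c)\le2/L$ in Appendix B.3 used only the moment bound on $\varepsilon=x-\rho$. It applies here too, so $\mathbb P(\Omega)\to1$.

The direction $u$ depends on $\varepsilon$, and we handle this by a second use of Lemma 4.1. Replace $\zeta$ by a fixed $z$, condition on $\mathcal Z$, and define $\xi,H,d$ as in Appendix B.3. Then
$$t^2v=\|d\|^2+\sum_{i,\ell}H_{i\ell}^2\,\mathbb E\varepsilon_\ell^2 .$$
We have $\mathrm{Var}(\xi_\ell)\le\mathbb E\varepsilon_\ell^2$, and $\|H\mathbb E\xi\|\le\gamma$ on $\Omega_2$. On $\Omega_2$, equation (5) therefore gives
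$$\varsigma^2\le\mathbb EN\le\Gamma:=(t\sqrt v+\gamma)^2 .$$

Fix $\theta\in(0,1]$. By (3) and the second inequality in (4), both
$$F_1(z)=\mathbf 1_{\Omega\cap\{\gamma<1/7\}}\,e^{-\theta\langle u,\varepsilon\rangle-\theta\gamma-\theta^2\Gamma},\qquad F_2(z)=\mathbf 1_\Omega\,e^{\widehat V(u)/(1+16\gamma^2)-\Gamma}$$
have expectation at most one. Lemma 4.1 and Markov's inequality show that $\Lambda F_1(\zeta)$ and $\Lambda F_2(\zeta)$ are $O_P(1)$. At $z=\zeta$ we have $\Gamma=D+o_P(D)$. Taking logarithms,
$$\langle u,\varepsilon\rangle\ge-\theta D-o_P(D),\qquad \widehat V(u)\le D+o_P(D).$$

As $\theta$ is arbitrary, the first condition gives $C(u)=tM+\langle u,\varepsilon\rangle\ge D-o_P(D)$. Consequently,
$$\log\frac{\Lambda B(u)}{k(k+1)}\ge\frac D2-o_P(D).$$
With probability tending to one, we then have
$$E_j\ge\min\Big\{\frac p{q_1},\ \Big(\frac ps\Big)^{1+\eta/4}\Big\}\ge\frac p{q_1\lceil s/2\rceil}.$$

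This holds along every sequence $j\in\mathcal S$, hence uniformly over $\mathcal S$. By Markov's inequality, a fraction $1-o_P(1)$ of $\mathcal S$ satisfies the last bound. When this fraction is at least one half, $\hat k\ge\lceil s/2\rceil$, and all these features belong to $A$. ∎

### B.7. Least squares: Corollary 5.2

Let $u^*=\mu/\|\mu\|$. The least-squares fits satisfy $\hat\rho-\hat\nu=\langle\hat u,\mu+\varepsilon\rangle_+\,\hat u$, where $\hat u$ maximizes $\langle u,\mu+\varepsilon\rangle$ over $\mathcal U$. By conditions 2 and 4, this maximum is positive with probability tending to one, and then $a=\sqrt\beta\,\hat u$.

Comparing $\hat u$ with $u^*$, and $h$ with $\hat u$, in their respective maximizations gives
$$1-\langle\hat u,u^*\rangle\le\frac{2\sup_{\mathcal U}|\langle u,\varepsilon\rangle|}{\|\mu\|}=o_P(1),\qquad 1-\langle h,\hat u\rangle\le\frac{2\sup_{\mathcal U}|\langle u,G\rangle|}{\sqrt\beta}=o_P(1).$$
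Thus $\|h-u^*\|=o_P(1)$, and $M=\langle h,\mu\rangle=(1-o_P(1))\|\mu\|$.

Put $\hat\kappa=\min_iQ_{ii}$ and $\delta=\sup_{\mathcal U}\|u\|_\infty$. Since $\hat e_i=(\mu_i+(Q\varepsilon)_i)/Q_{ii}$ and $\sum_\ell Q_{i\ell}^2=Q_{ii}$,
$$\underline\sigma^2\le v\le\frac{\sigma_j^2}{\hat\kappa}+\frac{\|\mu\|_\infty^2}{\hat\kappa^2}=o_P(D).$$
Also $\|\mu\|_\infty\le\delta\|\mu\|$, and $D\delta^2=o_P(1)$ because $b\ge K$. Hence
$$\frac{Dv}{\|\mu\|^2}\le\frac{D\sigma_j^2}{\hat\kappa\|\mu\|^2}+\frac{D\delta^2}{\hat\kappa^2}\le1+o_P(1).$$
Finally, $\|a\|^2\le\beta=o(D)$ and $\gamma(h)\sqrt D\le b\delta\sqrt D/\hat\kappa=o_P(1)$. All conditions of Theorem 5.1 hold. ∎

### B.8. Sharp threshold: Theorem 5.3

**(a)** All residuals are Gaussian with variance at most one, so the moment bounds hold with $r=5$ and $K=2$. We apply Corollary 5.2 with
$$\sigma_j^2=\mathrm{Var}(X^j\mid X^{-j},y),\qquad D_j=\min\{\kappa^2n\varrho_j^2,\ \log^2n\}.$$
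Since $p\le n$ for large $n$, we have $D_j\ge(2+\eta)\log(p/s)$ eventually.

Each $Q_{ii}$ has law $\mathrm{Beta}((n-p+1)/2,(p-1)/2)$. Chi-squared concentration and a union bound give $\min_iQ_{ii}\ge\kappa-o_P(1)$. This is condition 1.

The function $\rho_j$ is linear, so $\mu$ is a multiple of $Qy$. Given the other columns, $\mu\sim N(0,\omega^2Q)$, where
$$\omega^2=\varrho_j^2\,\mathrm{Var}(X^j\mid X^{-j})\in[\sigma_j^2\varrho_j^2,\ \varrho_j^2].$$
Hence $\|\mu\|^2=(1+o_P(1))\kappa n\omega^2$, which gives condition 2.

We also have $\|\mu\|_\infty^2=O_P(\omega^2\log n)=o_P(D_j)$, and $\sup_{\mathcal U}\|u\|_\infty=O_P(\sqrt{\log n/n})$. As $b=O(n^{2/5})$, condition 3 follows. The supremum in condition 4 is $O_P(1)$, because $\mathcal U$ has two elements, and the choice of $\beta$ completes the verification.

**(b)** Write $\mathbb P_{\mathcal S}$ for the law with support $\mathcal S$, and fix $c>1$. On the event $\{|\widehat S|>cs\}$, the false discovery proportion is at least $1-1/c$. So this event has probability at most $q/(1-1/c)$. Let $\widehat S'$ be empty on this event and equal to $\widehat S$ otherwise.

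Take a set $\mathcal T$ of size $s-1$ and $j\notin\mathcal T$. Under $\mathbb P_{\mathcal T\cup\{j\}}$, with $\xi$ the noise vector of the response,
$$\log\frac{d\mathbb P_{\mathcal T\cup\{j\}}}{d\mathbb P_{\mathcal T}}=\theta\langle x^j,\xi\rangle+\frac{\theta^2\|x^j\|^2}2=\Big(1-\frac\eta2+o_P(1)\Big)\log\frac ps .$$
The law of this quantity does not depend on $(\mathcal T,j)$. Hence, uniformly,
$$\mathbb P_{\mathcal T\cup\{j\}}(j\in\widehat S')\le(p/s)^{1-\eta/4}\,\mathbb P_{\mathcal T}(j\in\widehat S')+o(1).$$

Average over $j\notin\mathcal T$ and then over $\mathcal T$. The left side becomes the average power of $\widehat S'$. Since $|\widehat S'|\le cs$, the right side is at most $(p/s)^{1-\eta/4}cs/(p-s)+o(1)$, which tends to zero. The average power of $\widehat S$ is therefore at most $q/(1-1/c)+o(1)$. Let $c\to\infty$. ∎
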